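# Knapsack Constrained Contextual Submodular List Prediction with Tight Guarantees against Deterministic Policy Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to predict a list under a knapsack constraint when both the submodular reward and the item lengths depend on the context. The reduction of Zhou et al. (2013) competes with a randomly thinned list of policies and leaves the comparison with deterministic lists open. We give polynomial-time reductions that never exceed the budget and compete with the best feasible deterministic list. One cost-sensitive learner over the policy class yields ratio $1/2$, and no black-box reduction to such learners does better. One learner over *triples* of policies yields $1-1/e$, the best ratio possible in polynomial time. If the last item may overflow, as in the earlier theorem, single policies already yield $1-1/e$. We also show that no black-box reduction to tuples of fixed size has a constant ratio against arbitrary lists truncated at the budget.

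## 1. Introduction

Summarizers, recommenders and robot planners all answer a query with a short list, and the entries of that list consume different amounts of a limited resource. Redundant entries add little, so list quality is commonly modeled by a monotone submodular function.

When this function is known, greedy selection with partial enumeration attains ratio $1-1/e$ under a knapsack constraint (Sviridenko, 2004), and improving the ratio is NP-hard (Feige, 1998). It suffices to enumerate two items (Kulik et al., 2021; Feldman et al., 2023), or even one (Jiang et al., 2026). In prediction problems, however, the function can be evaluated only on training instances. One must then learn policies that choose items from features.

For cardinality constraints, CONSEQOPT (Dey et al., 2012) and SCP (Ross et al., 2013) reduce this task to cost-sensitive classification and attain $1-1/e$ of the best list of policies. Zhou et al. (2013) extend both methods to a budget $W$. Their benchmark is a *thinned* list: each of $W$ policies proposes an item, which is kept with probability one over its length. Their predicted list may overflow by its last item, and their variant for a strict budget competes with a thinned list of only $W/2$ policies. They leave deterministic benchmarks to future work. The difference can be large: the best thinned list may earn only a $4/W$ fraction of the reward of a feasible deterministic list (Section 3).

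Other online results for knapsack constraints keep the costs fixed and compete with one fixed set. Streeter and Golovin (2008) obtain $1-1/e$ while meeting the budget in expectation. Nie et al. (2023) treat stochastic bandits, and Quinn and Aggarwal (2026) obtain $1/e$ for adversarial bandits whose rewards need not be monotone. Treating policies as items does not transfer these results to our setting, because the cost of a policy changes with the context. Foster and Rakhlin (2021) allow contexts and changing constraints, but their constraints are matroids and their reward model is realizable.

In this paper we compete with deterministic policy lists, with no realizability assumption and no requirement that items be short. Table 1 summarizes the guarantees.

| | Learner over | Budget | Benchmark | Ratio |
|---|---|---|---|---|
| Zhou et al. (2013) | policies | last item may overflow | thinned list | $1-1/e$ |
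| Theorem 1(a) | policies | last item may overflow | feasible deterministic list | $1-1/e$ |
| Theorems 1(b), 2 | policies | strict | feasible deterministic list | $1/2$, tight |
| Theorem 1(c) | triples | strict | feasible deterministic list | $1-1/e$ |
| Theorem 3 | $d$-tuples, $d$ fixed | strict | truncated list | no constant |

*Table 1. Ratios of reductions to online cost-sensitive classification.*

Our reductions read the learner's prediction as a fractional list and round it without looking at the reward. The use of one learner for the whole list comes from SCP. Bounding the shortfall by a linear function that is then learned online is also an established approach (Pedramfar and Aggarwal, 2024; Quinn and Aggarwal, 2026). Our main technical contributions are the two roundings for a strict budget and the lower bounds.

## 2. Background

Let $S$ be a finite set of items with integer lengths $\ell(s)\in\{1,\dots,W\}$. We add a null item $\bot$ with length $0$ and no value, and put $S^+=S\cup\{\bot\}$. Lists may repeat items, and $\oplus$ denotes concatenation. We write $n_L(s)$ for the number of occurrences of $s$ in $L$, and $\ell(L)=\sum_s n_L(s)\ell(s)$. A list *fits* if $\ell(L)\le W$.

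A reward $f$ takes values in $[0,1]$, depends only on the set of non-null items in a list, and has $f(\emptyset)=0$. With $f(s\mid A)=f(A\oplus s)-f(A)$, it satisfies:

1. **Submodularity:** $f(s\mid A)\ge f(s\mid A\oplus A')$.
2. **Monotonicity:** $f(s\mid A)\ge0$.

For $y\in\mathbb R_+^S$ define
$$U(A,y)=f(A)+\sum_{s\in S}y_s f(s\mid A).$$
The two properties give the classical inequality (Nemhauser et al., 1978)
$$f(B)\le U(A,n_B)\qquad\text{for all lists }A,B. \tag{1}$$

## 3. Contextual Submodular Sequence Prediction

States $x_1,\dots,x_T$ are drawn independently from an unknown distribution $D$. Each state $x$ has its own items $S_x$, lengths $\ell_x$ and reward $f_x$. Items and lengths are visible before we predict, and the reward can be evaluated only afterwards. We omit the subscript when the state is fixed.

A policy maps $x$ to an element of $S_x^+$. Fix a policy class $\Pi$ and a list size $m$. We include in $\Pi$ the policy that always returns $\bot$, so that shorter lists are covered. A policy list $L^*=(\pi_1^*,\dots,\pi_m^*)$ produces $L^*(x)=(\pi_1^*(x),\dots,\pi_m^*(x))$ and has value $F(L^*)=\mathbb E_x f_x(L^*(x))$. It is *feasible* if $L^*(x)$ fits almost surely. Its policies may divide the budget differently in every state.

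Thinning can destroy the value of such a list. Let $W=2m$ and let the state be a uniform index $i\in\{1,\dots,m\}$. Policy $\pi_i$ picks an item of length $m$ and reward $1$, while the other $m-1$ policies pick worthless items of length $1$. The list $(\pi_1,\dots,\pi_m)$ is feasible and has value $1$. A thinned policy supplies the valuable item with probability $1/m^2$, so any $W$ thinned policies earn at most $4/W$.

A *learner of order $d$* is an online cost-sensitive classifier that competes with $\Pi^d$. Its current hypothesis assigns to each state $x$ a distribution on $(S_x^+)^d$, possibly a point mass. In round $t$ it announces the distribution $p_t$ for $x_t$ and then receives a vector $r_t$ of rewards (negated costs). Its regret is
$$R=\sup_{\pi_1,\dots,\pi_d\in\Pi}\sum_{t=1}^T r_t\big(\pi_1(x_t),\dots,\pi_d(x_t)\big)-\sum_{t=1}^T\langle r_t,p_t\rangle .$$

### 3.1 Learning one single policy

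Let $y\in\mathbb R_+^S$ satisfy $\sum_s y_s\ell(s)\le W$. A *$\rho$-rounding* of $y$ consists of two random lists, an output $L$ and a *probe* $A$. Their laws depend only on $y,\ell,W$, and for every reward $f$ they satisfy
$$\mathbb E f(L)\ge\rho\,\mathbb E\,U(A,y).$$
Lemma 2 in the appendix gives a $(1-1/e)$-rounding whose output has length below $W$ before its last item. Lemma 3 gives a $1/2$-rounding whose output always fits.

Given the prediction $p$ of an order-1 learner, set
$$\hat y_s=m\,p(s)\quad(s\in S),\qquad \beta=\max\Big\{1,\sum_s\hat y_s\ell(s)/W\Big\},\qquad\chi=\mathbf 1[\beta>1].$$
We predict by rounding $y=\hat y/\beta$. For training we draw $M=(m+W+2)^2$ independent probes $A^1,\dots,A^M$ and return
$$r(s)=m\Big(\frac1M\sum_{i=1}^M f(s\mid A^i)-3\chi\,\frac{\ell(s)}W\Big),\qquad s\in S^+. \tag{2}$$
The learner is thus charged for length only in states where it asks for more than the budget.

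### 3.2 Learning a triple of policies

Partial enumeration guesses the most valuable items of the optimum, but here we must predict before any value is known. We instead learn to imitate three draws from the benchmark's list, made without replacement and in proportion to length. The construction resembles a lift of Sherali and Adams (1990).

**A polytope.** Let $\mathcal H$ be the set of triples $h\in(S^+)^3$ that fit. For $j\in\{1,2\}$, let $h^{(j)}$ be $h$ with entries $j$ and $3$ exchanged. Let $\mathcal P$ be the polytope of distributions $P$ on $\mathcal H$ such that
$$P(h^{(j)})\ge P(h)\quad\text{whenever }\ell(h_3)>\ell(h_j). \tag{3}$$
Put $\overline W=W+\frac12$ and $C_h=\overline W-\ell(h_1)-\ell(h_2)$. Let $\gamma(h)=1+C_h/\ell(h_3)$, with $\gamma(h)=1$ if $h_3=\bot$. Define the norm $\|v\|_\gamma=\sum_h\gamma(h)|v(h)|$.

**Lifting the prediction.** Let $H$ be a list of at most two entries that fits, and let $s\in S^+$. For those $c\in S$ with $\ell(c)\le W-\ell(H)$, define
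$$\phi_H(s,c)=\frac{\ell(c)\,\big(m\mathbf 1[s=c]-n_H(c)\big)}{\overline W-\ell(H)}.$$
Let $\phi_H(s,\bot)$ be one minus the sum of these numbers. For $\mathbf s\in(S^+)^3$ define $\Phi(\mathbf s)\in\mathbb R^{\mathcal H}$ by
$$\Phi(\mathbf s)(h)=\phi_\emptyset(s_1,h_1)\,\phi_{(h_1)}(s_2,h_2)\,\phi_{(h_1,h_2)}(s_3,h_3).$$
Given the prediction $p$ of an order-3 learner, let $\hat P=\sum_{\mathbf s}p(\mathbf s)\Phi(\mathbf s)$, and let $P\in\mathcal P$ minimize $\|P-\hat P\|_\gamma$. This is a linear program. Since $\|v\|_\gamma=\max_{|\xi|\le\gamma}\langle\xi,v\rangle$, duality supplies a vector $\xi$ with
$$|\xi|\le\gamma,\qquad\langle\xi,P'-\hat P\rangle\ge\|P-\hat P\|_\gamma\quad\text{for all }P'\in\mathcal P. \tag{4}$$

**Rounding.** Let $C>0$, and let $Q$ be a distribution on elements of $S^+$ of length at most $C$. The procedure $\mathrm{Fill}(Q,C)$ draws items of $S$ independently, with probabilities proportional to $Q(s)/(e^{\ell(s)/C}-1)$. For $\tau\in[0,1]$, let $A_\tau$ be the longest prefix of the draws with length at most $\tau C$. If $Q(\bot)=1$, every $A_\tau$ is empty. We round $P$ in three steps.

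1. Draw $h\sim P$.
2. Run $\mathrm{Fill}\big(P(\cdot\mid h_1,h_2),C_h\big)$ with fresh randomness, and form $(h_1,h_2)\oplus A_1$.
3. Draw $J\in\{0,1,2\}$ with probabilities $1-2/e,\ 1/e,\ 1/e$. If $J\ne0$, replace $h_J$ by $h_3$ with probability $\big(1-P(h^{(J)})/P(h)\big)_+$.

The last probability has the form of a Metropolis rejection probability (Metropolis et al., 1953).

**Training.** For each pair $H=(h_1,h_2)$ that fits, run Fill as in step 2 and draw an independent $\tau\in[0,1]$ with density $e^{\tau-1}/(1-1/e)$. Put $A^H=H\oplus A_\tau$, or $A^H=H$ if the pair has probability zero under $P$. Define
$$G(h)=f(A^H)+\big(\gamma(h)-1\big)f(h_3\mid A^H),$$
so that $0\le G\le\gamma\le W+2$. With $\overline G$ the average of $M$ independent copies of $G$, return
$$r(\mathbf s)=\langle\overline G+\xi,\Phi(\mathbf s)\rangle. \tag{5}$$

### 3.3 Algorithm

> **Algorithm 1.** Input: $m$, $W$, a learner, and one of three variants:
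>
> - (a) order 1, with the rounding of Lemma 2;
> - (b) order 1, with the rounding of Lemma 3;
> - (c) order 3, with the rounding of Section 3.2.
>
> For $t=1,\dots,T$:
>
> 1. Obtain the learner's prediction $p_t$ for $x_t$.
> 2. Round it and predict the resulting list $L_t$.
> 3. Compute $r_t$ by (2) or (5), and update the learner.

Each round makes one call to the learner. The remaining work is polynomial in $|S_{x_t}|$, $m$ and $W$, counting real arithmetic, random draws and evaluations of $f$ as single operations. It does not depend on $|\Pi|$.

Steps 1 and 2 never evaluate the reward, so they define a randomized predictor $\pi^t$ that can be applied to test states. Let $F(\pi^t)$ be its expected reward, and let $\overline\pi$ be the uniform mixture of $\pi^1,\dots,\pi^T$.

### 3.4 Theoretical Guarantees

**Theorem 1.** *Let $L^*\in\Pi^m$ be any feasible deterministic policy list, and let $\delta\in(0,1)$. For any learner, with probability at least $1-\delta$,*
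$$F(\overline\pi)\ \ge\ \rho\Big(F(L^*)-\frac RT\Big)-2\sqrt{\frac{\ln(1/\delta)}T},$$
*where, according to the variant:*

- *(a) $\rho=1-1/e$, and only the last item of a predicted list can exceed the budget;*
- *(b) $\rho=1/2$, and every predicted list fits;*
- *(c) $\rho=1-1/e$, and every predicted list fits.*

With unit lengths, one state and constant policies, the problem contains maximum coverage. Hence no polynomial-time method with polynomially fast convergence has a constant ratio above $1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Feige, 1998).

For finite classes, exponential weights (Freund and Schapire, 1997) gives explicit rates, and the states need not be random.

**Corollary 1.** *Let $2\le|\Pi|<\infty$, and fix any states $x_1,\dots,x_T$ on which $L^*$ fits. With exponential weights as the learner,*
$$\mathbb E\sum_t f_{x_t}(L_t)\ge\rho\sum_t f_{x_t}(L^*(x_t))-E_T,$$
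*where $E_T=7\sqrt{mT\ln|\Pi|}$ in variants (a) and (b), and $E_T=O\big(m^3\sqrt{T\ln|\Pi|}\big)$ in variant (c).*

The single-policy variants also cover lists that overshoot the budget, as well as the benchmark of Zhou et al.

**Corollary 2.** *In variants (a) and (b):*

1. *Theorem 1 holds for every $L^*\in\Pi^m$, feasible or not, after subtracting $\frac{3\rho}T\sum_t\big(\ell(L^*(x_t))/W-1\big)_+$ from its right side.*
2. *Let $m\ge W$, and let the supremum in $R$ also cover the expected rewards of thinned policies. Then Theorem 1 also holds for every thinned list of $W$ policies.*

#### 3.4.1 Convex Surrogate Loss Functions

Theorem 1 makes no assumption on the learner, so the surrogate analysis of Ross et al. (2013) and Zhou et al. (2013) carries over. If the learner has regret $\tilde R$ on convex surrogate losses, then $R/T=\tilde R/T+\mathcal G$, where $\mathcal G$ is their convex optimization gap.

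#### 3.4.2 Limits of Learning Reductions

A *black-box reduction of order $d$* sees the items and lengths of each state, and sees the reward after predicting. Only its learners have access to the features and to $\Pi$. It may run any fixed number of learners of order $d$. In round $t$ it may query them on $x_t$ and send them reward vectors for $x_t$. The number of vectors per round and their magnitudes are bounded independently of $T$. Its computation is unrestricted. Algorithm 1 has this form, as do both algorithms of Zhou et al. when the policies ignore the partial list.

We say that an instance *holds order $d$ to $v$* if there are learners with the following property. For every such reduction whose lists fit, the learners have expected regret $O(\sqrt T)$, yet the reduction's expected reward is at most $v$ in every round.

**Theorem 2.** *For every $\varepsilon>0$, there is a finite instance that has a feasible list of value at least $1-\varepsilon$ and holds order $1$ to $1/2+\varepsilon$.*

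**Theorem 3.** *For every $d\ge1$ and $\varepsilon>0$, there is a finite instance that holds order $d$ to $\varepsilon$, although some policy list fits and earns reward $1$ with probability at least $1-\varepsilon$.*

Theorem 2 shows that the ratio in Theorem 1(b) is optimal. Theorem 3 shows that feasibility, or a charge for overshooting as in Corollary 2, cannot be replaced by truncating the benchmark at the budget. We do not know whether order 2 suffices for $1-1/e$ under a strict budget.

## 4. Application to Document Summarization

In extractive summarization the items are sentences, lengths are byte counts, and ROUGE unigram recall is monotone submodular (Lin and Bilmes, 2011). A policy picks sentences of different lengths in different document clusters, which is the situation in which thinning can lose value.

Variants (b) and (c) always respect the byte limit. Up to the learning error, they recover $1/2$ and $1-1/e$, respectively, of the recall of any list of $m$ sentence selectors from $\Pi$ that respects the same limit. Reference summaries are needed only to compute (2) or (5) during training. These are theoretical consequences, and we have not evaluated the algorithms experimentally.

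## Appendix: Proofs of Theoretical Results

### Preliminaries

Throughout, $\alpha=1-1/e$. Both single-policy roundings come from one identity about weighted lists.

Fix $z\in\mathbb R_+^S$ with $\mu=\sum_s z_s>1$, an integer $K\ge0$, and a function $q:\{0,\dots,K\}\to[0,1]$. Abbreviate $q(\ell(A))$ to $q_A$. Call a list over the support of $z$ *open* if its length is at most $K$. Call it *closed* if it is not open but becomes open when its last item is deleted. There are finitely many lists of each kind. Define weights by
$$w(\emptyset)=\frac1{\mu-q_\emptyset},\qquad w(A\oplus s)=\frac{z_s\,w(A)}{\mu-q_{A\oplus s}}\ \text{ for open }A\oplus s,\qquad v(A\oplus s)=z_s\,w(A)\ \text{ for closed }A\oplus s.$$
Let $|w|$ and $|v|$ be their totals.

**Lemma 1.** *For every real function $\psi$ on lists,*
$$\sum_{L\text{ closed}}v(L)\psi(L)=\psi(\emptyset)+\sum_{A\text{ open}}w(A)\Big[q_A\psi(A)+\sum_s z_s\big(\psi(A\oplus s)-\psi(A)\big)\Big]. \tag{6}$$
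*The distributions $w/|w|$ and $v/|v|$ can be sampled in time polynomial in $|S|$ and $K$.*

*Proof.* Every closed list and every nonempty open list equals $A\oplus s$ for exactly one open $A$ and one $s$. Therefore
$$\sum_{A\text{ open}}w(A)\sum_s z_s\psi(A\oplus s)=\sum_{L\text{ closed}}v(L)\psi(L)+\sum_{A\text{ open}}(\mu-q_A)w(A)\psi(A)-\psi(\emptyset),$$
which rearranges to (6).

The total weight $w_k$ of open lists of length $k$ satisfies $(\mu-q(k))w_k=\mathbf 1[k=0]+\sum_s z_s w_{k-\ell(s)}$, where $w_k=0$ for $k<0$. Once these totals are computed, either distribution can be sampled from the last item backwards. ∎

The next lemma is a weighted relative of the Poisson clock argument of Calinescu et al. (2007).

**Lemma 2.** *Every $y\ge0$ with $\sum_s y_s\ell(s)\le W$ has an $\alpha$-rounding whose output has length below $W$ before its last item.*

*Proof.* If $\sum_s y_s\le1$, output the single item $s$ with probability $y_s$, and otherwise nothing. With the empty probe this is a $1$-rounding.

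Otherwise take $z=y$, $K=W-1$ and $q\equiv1$. Draw the output $L$ from $v/|v|$ and the probe $A$ from $w/|w|$. Taking $\psi\equiv1$ in (6) gives $|v|=1+|w|$. Taking $\psi=f$ then gives
$$\mathbb E f(L)=(1-1/|v|)\,\mathbb E\,U(A,y).$$
Finally take $\psi(A)=e^{-\ell(A)/W}$. The bracket in (6) equals $\psi(A)\big[1-\sum_s y_s(1-e^{-\ell(s)/W})\big]$, which is nonnegative because $1-e^{-u}\le u$. Closed lists have $\psi\le1/e$. Hence $|v|/e\ge1$. ∎

For a strict budget we set the longest items aside and append one of them to a random partial list. This step is a reward-independent counterpart of the augmentation in Greedy+Max (Yaroslavtsev et al., 2020).

**Lemma 3.** *Every $y\ge0$ with $\sum_s y_s\ell(s)\le W$ has a $1/2$-rounding whose output always fits.*

*Proof.* If $\sum_s y_s\le2$, output the single item $s$ with probability $y_s/2$, and use the empty probe.

Otherwise write $y=y^{\rm top}+z$, where $y^{\rm top}$ consists of one unit of mass taken from the longest items, splitting one coordinate if necessary. Then $z$ has mass greater than $1$. Let $X$ be an item drawn from $y^{\rm top}$, and let $\sigma$ be its smallest possible length. Every item in the support of $z$ has length at most $\sigma$. Apply Lemma 1 with
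$$K=W-\sigma,\qquad q(k)=\Pr[k+\ell(X)>W].$$
Closed lists have length at most $K+\sigma=W$, so they fit.

We first show that $|v|\le|w|$. Let $\Lambda=\sum_s z_s\ell(s)$, so that $0<\Lambda\le W-\mathbb E\,\ell(X)$. For $\theta\in[0,K]$, take $\psi(A)=(\theta-\ell(A))_+$. This function is nonnegative, vanishes on closed lists, and satisfies $\psi(A\oplus s)-\psi(A)\ge-\ell(s)\mathbf 1[\ell(A)\le\theta]$. Thus (6) gives
$$\Lambda\sum_{A:\,\ell(A)\le\theta}w(A)\ge\theta.$$
Substitute $\theta=W-\ell(X)\in[0,K]$ and average over $X$. We obtain $\sum_A w(A)(1-q_A)\ge1$. Taking $\psi\equiv1$ in (6) now yields $|v|=1+\sum_A w(A)q_A\le|w|$.

Draw the probe $A$ from $w/|w|$, independently of $X$. Draw $L'$ from $v/|v|$. Let $L''$ be $A\oplus X$ if this list fits, and the single item $X$ otherwise. By (6) with $\psi=f$, and since $|v|\le|w|$,
$$\mathbb E f(L')\ge\mathbb E\Big[q_A f(A)+\sum_s z_s f(s\mid A)\Big].$$
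Since $f(X)\ge f(X\mid A)$, we also have
$$\mathbb E f(L'')\ge\mathbb E\Big[(1-q_A)f(A)+\sum_s y^{\rm top}_s f(s\mid A)\Big].$$
The right sides add up to $\mathbb E\,U(A,y)$. Output $L'$ or $L''$ with equal probability. ∎

We now turn to triples. The first step shows that Fill would reach ratio $\alpha$ if it could add one extra item with probability $2/e$.

**Lemma 4.** *Let $(A_\tau)$ come from $\mathrm{Fill}(Q,C)$, let $c\sim Q$ be independent of it, and put $y_s=C\,Q(s)/\ell(s)$ for $s\in S$. Then*
$$\mathbb E f(A_1)+\frac2e\,\mathbb E f(c\mid A_1)\ge\int_0^1e^{\tau-1}\,\mathbb E\,U(A_\tau,y)\,d\tau.$$

*Proof.* Both sides vanish if $Q(\bot)=1$, so assume otherwise. All sums run over $s\in S$ with $Q(s)>0$. Put
$$\kappa=2/e,\qquad u_s=\ell(s)/C\in(0,1],\qquad\zeta_s=\frac{Q(s)}{e^{u_s}-1},\qquad z_s=e^{u_s}\zeta_s.$$
Then
$$z_s-\zeta_s=Q(s)=z_s\int_{1-u_s}^1e^{\tau-1}d\tau. \tag{7}$$
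Let $g(\tau)=\mathbb E f(A_\tau)$, $g_s(\tau)=\mathbb E f(s\mid A_\tau)$ and $I=\int_0^1e^{\tau-1}g\,d\tau$. The lists $A_\tau$ are nested. Hence $g$ and $g+g_s$ are nondecreasing, and $g_s$ is nonincreasing.

Conditioning on the first draw gives
$$g(\tau)\sum_s\zeta_s=\sum_{s:\,u_s\le\tau}\zeta_s\,(g+g_s)(\tau-u_s).$$
Multiplying by $e^{\tau-1}$ and integrating over $[0,1]$, we get
$$I\sum_s\zeta_s=\sum_s z_s\int_0^{1-u_s}e^{\tau-1}(g+g_s)\,d\tau.$$
Let $\omega_s(\tau)$ equal $z_s$ for $\tau\le1-u_s$ and $\kappa z_s$ afterwards. By (7), the last identity is equivalent to
$$\sum_s z_s\int_{1-u_s}^1e^{\tau-1}(g+\kappa g_s)\,d\tau=Q(S)\,I+\sum_s\int_0^1e^{\tau-1}\omega_s g_s\,d\tau. \tag{8}$$
The function $g+\kappa g_s=(1-\kappa)g+\kappa(g+g_s)$ is nondecreasing. By (7), the left side of (8) is therefore at most $Q(S)g(1)+\kappa\,\mathbb E f(c\mid A_1)$.

For the right side, the inequality $u/(1-e^{-u})\ge1+u/2$ gives $z_s\ge y_s+Q(s)/2$. So the mean of $\omega_s$ under the density $e^{\tau-1}/\alpha$ is
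$$z_s-\frac{1-\kappa}{\alpha}\,Q(s)\ \ge\ y_s+\Big(\frac12-\frac{e-2}{e-1}\Big)Q(s)\ \ge\ y_s,$$
where the last step uses $e\le3$. Both $\omega_s$ and $g_s\ge0$ are nonincreasing, so Chebyshev's integral inequality gives
$$\int_0^1e^{\tau-1}\omega_s g_s\,d\tau\ge y_s\int_0^1e^{\tau-1}g_s\,d\tau.$$
Insert both bounds in (8), and add the inequality $(1-Q(S))\,g(1)\ge(1-Q(S))\,I$. ∎

The first two items are counted at full value, which leaves a surplus of $1/e$ times their reward. The next lemma shows that this surplus pays for the extra item.

**Lemma 5.** *For $P\in\mathcal P$, the list $L$ produced in Section 3.2 always fits, and $\mathbb E f(L)\ge\alpha\,\mathbb E\langle G,P\rangle$.*

*Proof.* After step 2 the length is an integer no larger than $\overline W$, and hence at most $W$. A replacement requires $P(h^{(J)})<P(h)$, which by (3) implies $\ell(h_3)\le\ell(h_J)$. So $L$ fits.

Let $L^+$ be $(h_1,h_2)\oplus A_1$, with $h_3$ appended when $J\ne0$. Condition on $H=(h_1,h_2)$, and apply Lemma 4 to the reward $f(H\oplus\cdot)-f(H)$. Its right side equals $\alpha\big(\mathbb E[G(h)\mid H]-f(H)\big)$. Averaging over $H$ gives
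$$\mathbb E f(L^+)\ge\alpha\,\mathbb E\langle G,P\rangle+\tfrac1e\,\mathbb E f(H). \tag{9}$$

Let $\partial_j(h)$ be the marginal value of $h_j$ given the other two entries of $h$. When $J=0$ we have $L=L^+$. When $J\ne0$, the list $L$ arises, up to order, by deleting one occurrence of $h_3$ or of $h_J$ from $L^+$. By submodularity this costs at most $\partial_3(h)$ or $\partial_J(h)$, respectively. Thus
$$\mathbb E[f(L^+)-f(L)]\le\frac1e\sum_{j=1}^2\sum_{h\in\mathcal H}\Big[\min\{P(h),P(h^{(j)})\}\,\partial_3(h)+\big(P(h)-P(h^{(j)})\big)_+\,\partial_j(h)\Big].$$
The map $h\mapsto h^{(j)}$ is an involution of $\mathcal H$ that preserves the minimum, and $\partial_3(h^{(j)})=\partial_j(h)$. We may therefore replace $\partial_3(h)$ by $\partial_j(h)$ in the sum. The two coefficients then add up to $P(h)$, so
$$\mathbb E[f(L^+)-f(L)]\le\tfrac1e\,\mathbb E[\partial_1(h)+\partial_2(h)]\le\tfrac1e\,\mathbb E[f(h_1)+f(h_2\mid h_1)]=\tfrac1e\,\mathbb E f(H).$$
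Subtract this from (9). ∎

**Lemma 6.** *We have $\|\Phi(\mathbf s)\|_\gamma\le(3m+7)^3$ for all $\mathbf s$. If $B=(b_1,\dots,b_m)$ fits, then*
$$P_B=\frac1{m^3}\sum_{i,j,k=1}^m\Phi(b_i,b_j,b_k)$$
*belongs to $\mathcal P$, and $\langle G,P_B\rangle\ge f(B)$ for every realization of $G$.*

*Proof.* The sum of $|\phi_H(s,c)|$ over non-null $c$ is at most $m+2$. Including $\bot$, it is at most $2m+5$. In the third factor of $\Phi$, the additional weight $\gamma-1$ contributes at most $m+2$ more. This proves the norm bound.

Averaging over $i,j,k$ separately gives $P_B(h)=\bar\phi_\emptyset(h_1)\,\bar\phi_{(h_1)}(h_2)\,\bar\phi_{(h_1,h_2)}(h_3)$, where $\bar\phi_H(c)=\frac1m\sum_i\phi_H(b_i,c)$. Suppose that the non-null entries of $H$ form a sub-multiset of $B$. Every remaining item of $B$ then has length at most $W-\ell(H)$, and so
$$\bar\phi_H(c)=\frac{\ell(c)\,(n_B(c)-n_H(c))}{\overline W-\ell(H)},\qquad\bar\phi_H(\bot)=\frac{\overline W-\ell(B)}{\overline W-\ell(H)}.$$
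This is a probability distribution, and appending a draw from it to $H$ preserves the sub-multiset property. Thus $P_B$ is the law of three successive draws, and it is a distribution on $\mathcal H$. Explicitly,
$$P_B(h)=\frac{(\overline W-\ell(B))^{n_h(\bot)}\ \prod_{c\in S}\prod_{i=0}^{n_h(c)-1}\ell(c)\,(n_B(c)-i)}{\overline W\,\big(\overline W-\ell(h_1)\big)\,\big(\overline W-\ell(h_1)-\ell(h_2)\big)}.$$
The numerator is nonnegative and does not depend on the order of $h$. Exchanging $h_j$ with a longer $h_3$ decreases the denominator, which stays positive. This proves (3).

Finally, condition on the first two draws $H$. The mean of $G(h)$ over the third draw is
$$f(A^H)+\sum_{c\in S}\big(n_B(c)-n_H(c)\big)f(c\mid A^H).$$
This equals $U(A^H,n_B)$ because $A^H$ contains $H$. By (1) it is at least $f(B)$. ∎

The last lemma is common to both lower bounds.

**Lemma 7.** *Fix the items, their lengths and $W$. Let $(f,B)$ be a finitely supported random pair with $B=(b_1,\dots,b_m)$. Suppose that any $d$ entries of $B$ are jointly independent of $f$. Then there is a finite instance with a policy list $L^*$ such that $(f_x,L^*(x))$ is distributed as $(f,B)$, and which holds order $d$ to $\max_{L\text{ fits}}\mathbb E f(L)$.*

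*Proof.* Let the state be $x=(f,B)$. Let $\Pi$ consist of the policies $\pi_i^*(x)=b_i$ and all constant policies. Each learner runs exponential weights over the constant $d$-tuples, and so has regret $O(\sqrt T)$ against them.

These learners never inspect a state. The list $L_t$ is therefore independent of $x_t$, which proves the bound on the reward.

For the same reason, all reward vectors are determined by $f_{x_1},\dots,f_{x_T}$ and the reduction's coins. Condition on these. By hypothesis, the outputs of any fixed tuple in $\Pi^d$ remain independent across rounds, with one fixed law. The tuple's mean total reward is thus a convex combination of the total rewards of constant tuples. Its total reward has variance $O(T)$, so its expected absolute deviation from that mean is $O(\sqrt T)$. Summing these deviations over the finite set $\Pi^d$ shows that the expected regret against $\Pi^d$ is $O(\sqrt T)$. ∎

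### Proofs of Main Results

**Proof of Theorem 1.** The claims about length are in Lemmas 2, 3 and 5.

Fix a round, and condition on the past and on $x_t$. Write $f=f_{x_t}$ and $B=L^*(x_t)=(b_1,\dots,b_m)$. Let $V_t$ be the conditional mean of $f(L_t)$. With $d$ the order of the learner, put
$$\Delta_t=\frac1{m^d}\sum_{i_1,\dots,i_d}r_t(b_{i_1},\dots,b_{i_d})-\langle r_t,p_t\rangle.$$
The sum $\sum_t\Delta_t$ is an average of regrets against tuples in $\Pi^d$, so it is at most $R$.

*Variants (a) and (b).* Let $Y_t=\frac1M\sum_i U(A^i,\hat y)$, and let $Z_t$ be $Y_t$ minus its conditional mean. By (2) and (1),
$$\Delta_t\ge f(B)-Y_t+3\chi_t\big(\beta_t-\ell(B)/W\big).$$
We have $U(A,\hat y)\le\beta_tU(A,y)$ and $V_t/\rho\le2$. The rounding guarantee therefore gives
$$\mathbb E Y_t\le\beta_tV_t/\rho\le V_t/\rho+2(\beta_t-1).$$
Since $\chi_t(\beta_t-1)=\beta_t-1$, it follows that
$$\Delta_t\ge f(B)-V_t/\rho-Z_t+(\beta_t-1)-3\chi_t\big(\ell(B)/W-1\big). \tag{10}$$
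This inequality holds whether or not $B$ fits.

*Variant (c).* Let $Y_t=\langle\overline G,P\rangle$, and define $Z_t$ as before. The vector $\xi$ acts as a distance penalty, as in Cutkosky and Orabona (2018). By (5), Lemma 6, (4) and $0\le\overline G\le\gamma$,
$$\Delta_t=\langle\overline G+\xi,P_B-\hat P\rangle\ge f(B)-\langle\overline G,\hat P\rangle+\|P-\hat P\|_\gamma\ge f(B)-Y_t.$$
Lemma 5 gives $\mathbb E Y_t\le V_t/\rho$.

In all three variants, then, whenever $B$ fits,
$$V_t-\rho f(B)\ge-\rho\Delta_t-\rho Z_t. \tag{11}$$

*Concentration.* Let $X_t=V_t-\rho f_{x_t}(L^*(x_t))-\big(F(\pi^t)-\rho F(L^*)\big)$. Summing (11) over the rounds yields
$$T\big(F(\overline\pi)-\rho F(L^*)\big)\ge-\rho R-\sum_t(X_t+\rho Z_t).$$
Given the past, $X_t$ has mean zero and lies in an interval of length at most $2$. Given also $x_t$, the variable $Z_t$ is a centered average of $M$ independent variables in $[0,\sqrt M]$. Applying Hoeffding's lemma first to $Z_t$ and then to $X_t$ gives
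$$\mathbb E\big[e^{\lambda(X_t+\rho Z_t)}\mid\text{past}\big]\le e^{\lambda^2/8+\lambda^2/2}.$$
By the Chernoff method, $\Pr\big[\sum_t(X_t+\rho Z_t)\ge T\varepsilon\big]\le e^{-2T\varepsilon^2/5}$. For $\varepsilon=2\sqrt{\ln(1/\delta)/T}$ this is at most $\delta$. ∎

**Proof of Corollary 1.** Inequalities (10) and (11) do not use the distribution of the states. Exponential weights with rate $\eta$ satisfies the standard bound
$$R\le\frac{d\ln|\Pi|}\eta+\eta\sum_t\langle r_t^2,p_t\rangle\qquad\text{if }\eta r_t\le1\text{ for all }t,$$
which follows from $e^u\le1+u+u^2$ for $u\le1$.

In variant (c), Lemma 6 gives $|r_t|\le2(3m+7)^3$. Tuning $\eta$ gives $R=O(m^3\sqrt{T\ln|\Pi|})$. Sum (11) and take expectations.

In variants (a) and (b), we may assume $T\ge11m\ln|\Pi|$, since the claim is trivial otherwise. Take $\eta=\sqrt{\ln|\Pi|/(11mT)}$, so that $11m\eta\le1$. By (2), $r_t\le m$. Marginal values and relative lengths lie in $[0,1]$, and $(a-b)^2\le a^2+b^2$ for $a,b\ge0$. Hence
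$$\langle r_t^2,p_t\rangle\le m(Y_t+9\beta_t),$$
and the conditional mean of the right side is at most $11m\beta_t$. It follows that
$$\mathbb E R\le\frac{\ln|\Pi|}\eta+11m\eta T+\mathbb E\sum_t(\beta_t-1).$$
When we sum (10), its terms $\beta_t-1$ cancel the last sum. The remaining error is $2\sqrt{11\,mT\ln|\Pi|}\le7\sqrt{mT\ln|\Pi|}$. ∎

**Proof of Corollary 2.** For the first claim, keep the last term of (10), bound it below by $-3(\ell(B)/W-1)_+$, and repeat the concentration step.

For the second, pad the thinned list with null policies to size $m$. Average (10) over the thinning, which is independent of the algorithm. Each thinned policy contributes expected length at most $1$, so $\mathbb E\,\ell(B)\le W$ and the last term has nonnegative mean. The averaged $\Delta_t$ sum to at most the enlarged regret. The concentration step then applies with $f(B)$ replaced by its mean over the thinning. ∎

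**Proof of Theorem 2.** Take an integer $n\ge\max\{2,1/\varepsilon\}$, and put $W=n^2$ and $m=W+1$. There is one long item $s_0$ of length $W-1$. There are also short items $(i,j)$ of length $1$, for $1\le i\le W$ and $1\le j\le n$. Draw $j^*$ uniformly from $\{1,\dots,n\}$ and let
$$f(L)=\tfrac12\mathbf 1[s_0\in L]+\tfrac12\mathbf 1[(i,j^*)\in L\text{ for some }i].$$
Put $\theta=(n-1)/(W+n-1)\le1/n$, and generate $B$ as follows.

- With probability $1-\theta$, set $b_m=s_0$, set $b_i=(i,j^*)$ for one uniformly random $i\le W$, and make the other entries null.
- With probability $\theta$, set $b_m=\bot$, and for every $i\le W$ set $b_i=(i,j_i)$ with $j_i$ uniform among the indices other than $j^*$.

In both cases $\ell(B)=W$, and $\mathbb E f(B)=1-\theta\ge1-\varepsilon$.

The entry $b_m$ is independent of $j^*$. So is each other entry, because for $i\le W$ and $j\ne j^*$,
$$\Pr[b_i=(i,j^*)\mid j^*]=\frac{1-\theta}W=\frac\theta{n-1}=\Pr[b_i=(i,j)\mid j^*].$$
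A fixed list without $s_0$ earns at most $1/2$. A fixed list that contains $s_0$ and fits has at most one short item, so it earns at most $1/2+1/(2n)$ in expectation. Apply Lemma 7 with $d=1$. ∎

**Proof of Theorem 3.** A truncated list can act as a ranking of sleeping experts, a benchmark whose difficulty was studied by Kanade and Steinke (2012). We combine this observation with the known fact that low-order marginals do not determine an OR of bits (Špalek, 2008; Bogdanov et al., 2016). We derive the form of that fact which we need.

Take an integer $n\ge1/\varepsilon$, and an integer $N\ge2$ such that $\theta=2^d/(N-1)$ is at most $\varepsilon/n$. On the $d+2$ nodes $0,1,N,2N,\dots,dN$, define $c_k=\prod_{k'\ne k}(k-k')^{-1}$, with the product over the other nodes. By Lagrange interpolation, $\sum_kc_k\psi(k)=0$ for every polynomial $\psi$ of degree at most $d$. The positive and negative parts of $c$ therefore have equal mass. After normalization they are two distributions with the same first $d$ moments.

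The coefficients $c_0$ and $c_1$ have opposite signs. Call the distribution containing node $0$ $Q_0$, and the other one $Q_1$. The normalizing mass is at least $|c_0|$, and
$$\sum_{j=1}^d\frac{|c_{jN}|}{|c_0|}=\sum_{j=1}^d\frac{\binom dj}{jN-1}\le\theta.$$
Hence $Q_0(0)\ge1-\theta$ and $Q_1(1)\ge1-\theta$.

Consider a block of $dN$ positions. Draw $k$ from $Q_0$ or $Q_1$, and activate a uniformly random set of $k$ positions. Given $k$, the probability that $i\le d$ specified positions are all active is a polynomial of degree $i$ in $k$. By inclusion-exclusion, any $d$ positions have the same joint law under $Q_0$ as under $Q_1$.

Now let the items be $1,\dots,n$, each of length $1$, and let $W=1$. Draw $j^*$ uniformly and put $f(L)=\mathbf 1[j^*\in L]$. The list $B$ consists of $n$ blocks, independent given $j^*$. Block $j^*$ uses $Q_1$ and the other blocks use $Q_0$. Active positions of block $j$ hold item $j$, and inactive positions hold $\bot$.

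Any $d$ entries of $B$ are jointly independent of $j^*$. With probability at least $1-n\theta\ge1-\varepsilon$, the only non-null entry of $B$ is one copy of $j^*$, in which case $B$ fits and earns $1$. A fixed list that fits earns at most $1/n\le\varepsilon$ in expectation. Apply Lemma 7. ∎

**Remark.** Neither lower bound depends on null items. Multiply all lengths by $m+1$, replace $\bot$ by a worthless item of length $1$, and use the budget $(m+1)W+m$. The list $B$ fits exactly when it did before, and the same lists of original items fit. All lengths are now positive and $m$ is at most the budget, as in the setting of Zhou et al. (2013).
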